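# Pairwise Discriminators Make Domain-Adversarial Training Globally Convergent

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-adversarial training looks for features that are useful for a task and have the same distribution in every domain. Tong, Garipov and Jaakkola showed that a pairwise discriminator leaves such an alignment intact once it is reached. We prove that it also produces the alignment and selects the best one. We study simultaneous, continuous-time training of the features, the classifier and an unregularized kernel discriminator, in a mean-field model with features on a torus. For any smooth loss, positive noise level and learning rates, and from any initialization, the features approach the globally optimal invariant representation for the current classifier, and the classifier becomes stationary. Convergence is in the last iterate for shift-invariant discriminators and in time-averaged error for general ones. For Sobolev kernels the average misalignment decays at the sharp rate $T^{-1/3}$. In the same model, unary discriminators can cycle forever at every noise level and every choice of learning rates. We also prove an alignment guarantee for finitely many samples that share parameters.

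## 1. Introduction

Domain adaptation (Ganin et al., 2016) and fair representation learning (Edwards & Storkey, 2016) both require features that predict a label while hiding the domain of the sample. The usual method is a game with three players. A feature extractor and a classifier minimize the task loss, and a discriminator penalizes the extractor for differences between domains.

All three players are updated at once, and little is known about where this leads. The task pulls the domains apart, the loss is nonconvex in the features, and the discriminator lags behind the distributions it compares.

A small example shows what can go wrong. Take two domains on the circle, with feature densities
$$p_1=1-\tfrac12\cos(z-\nu t),\qquad p_2=1+\tfrac12\cos(z-\nu t).$$
For a suitable smooth task and speed $\nu$, this is an exact trajectory of noisy gradient training with a unary discriminator. Both densities are uniform on average over time, so the updates of the discriminator cancel in each period. The distance between the densities never decreases.

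Tong et al. (2020) proposed a family of objectives whose discriminator acts on pairs of samples. They proved that these objectives preserve alignment, also among several distributions, and gave conditions for local convergence. They noticed that in their zero-sum game, PairGAN-Z, each discriminator update is positive semidefinite, and suggested that this could lead to global convergence. Their multi-domain model omits the task loss, the classifier and shared parameters.

We establish global convergence for the game with the task and the classifier included. Positive semidefinite updates cannot cancel, which excludes the example above. They also make the discriminator grow without bound, so one must show that it does not trap the features in deep local minima. This is the main difficulty. Our contributions are as follows.

1. In Section 4, we construct periodic orbits for unary games, and prove that pairwise discriminators enforce alignment against any smooth task, even without noise.
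2. In Section 5.2, we prove a log-Sobolev type inequality whose constants do not depend on the size of the discriminator.
3. In Section 5.3, we prove convergence to the optimal aligned representation and determine the sharp rate of alignment.
4. In Section 6, we treat finitely many samples with a shared linear layer. The remaining error is bounded by the inverse effective rank of their Gram matrix.

Proofs are collected in the appendices.

## 2. Related work

Acuna et al. (2022) analyze domain-adversarial training as a three-player game and prove convergence near a strict local Nash equilibrium. Zhang et al. (2023) study its instability near equilibrium. Sadeghi et al. (2019) compute global optima in closed form for linear and kernel least-squares players. Learned kernels were used for alignment by Long et al. (2015) and Li et al. (2017). We know of no earlier global convergence theorem for simultaneous training that gives equality of the full feature distributions under a general task loss.

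Mean-field Langevin dynamics converges for a fixed convex objective (Nitanda et al., 2022; Chizat, 2022). The general bound on its rate deteriorates exponentially with the size of the potential, so it does not cover a discriminator that grows polynomially. For mean-field games, convergence is known with separated timescales (Lu, 2023) and locally (Seo et al., 2026; Wang & Chizat, 2026). With a single timescale it can fail (Mourrat & Pillaud-Vivien, 2026).

Our limit is an entropic barycenter. The algorithm of Chizat (2023) for such barycenters solves transport problems at every step. Chamon et al. (2024) study primal-dual Langevin methods with finitely many constraints. Projected Langevin dynamics (Conforti et al., 2023; Feng et al., 2026) starts on a marginal constraint and maintains it exactly. Here the constraint is violated initially and is enforced only through the discriminator.

Several ingredients of our proofs have precedents. Entropy is a Lyapunov function for flows with a fixed kernel that is diagonal in an eigenbasis of a diffusion operator (Chewi et al., 2020; Lin & Rigollet, 2026). A two-species version appears in dislocation dynamics (Cannone et al., 2010). Identity (5) below is a counterpart for a learned kernel, related to the invariant measure of Benaïm & Gauthier (2017). The rescaled compactness argument in Appendix D is of the kind used by Feng et al. (2026). Our use of Sard's theorem follows Benaïm (1999), and the use of joint particle entropy in Section 6 follows Banerjee et al. (2025).

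## 3. Background

Features lie in $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to one. We write $\langle f,h\rangle=\int fh$ and $\hat f(\omega)=\int f(z)\,\mathrm e^{-\mathrm i\omega\cdot z}dz$. Frequencies $\omega,\xi$ range over $\mathbb Z^d\setminus\{0\}$.

**Domains and task.** There are $N\ge2$ domains. Each is divided into finitely many groups, such as label classes. We write $k\in i$ or $i=i(k)$ if group $k$ belongs to domain $i$. Group $k$ has weight $\pi_k>0$ and feature density $\rho_k$, with $\sum_{k\in i}\pi_k=1$. Put
$$p_i=\sum_{k\in i}\pi_k\rho_k,\qquad e_i=p_i-\frac1N\sum_jp_j .$$
The representation $\rho=(\rho_k)$ is *aligned* if every $e_i$ vanishes.

The classifier $w$ ranges over a compact Riemannian manifold $\mathcal W$ without boundary, for instance a space of normalized weights. A single point corresponds to a fixed classifier. The losses $\ell_k\in C^\infty(\mathbb T\times\mathcal W)$ are arbitrary, and an unlabeled domain has $\ell_k=0$. At noise level $\tau\ge0$ the task objective is
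$$F(\rho,w)=\sum_k\pi_k\int\big(\ell_k(\cdot,w)+\tau\log\rho_k\big)\rho_k. \tag{1}$$

**Pairwise discriminators.** A discriminator is a real symmetric function $A(z,z')=\sum A_{\omega\xi}\,\mathrm e^{\mathrm i(\omega\cdot z-\xi\cdot z')}$, identified with its integral operator. Up to normalization, the multi-distribution loss of Tong et al. (2020, Section 6) is
$$L=\frac1N\sum_{i<j}\langle p_i-p_j,A(p_i-p_j)\rangle=\sum_i\langle e_i,Ae_i\rangle=\sum_{\omega,\xi}A_{\omega\xi}\overline{S_{\omega\xi}}, \tag{2}$$
where $S_{\omega\xi}=\sum_i\hat e_i(\omega)\overline{\hat e_i(\xi)}$. We abbreviate $S_\omega=S_{\omega\omega}\in[0,N]$.

Fix a convolution kernel $g$ with Fourier coefficients $g_\omega=g_{-\omega}>0$ and $\sum|\omega|^4\sqrt{g_\omega}<\infty$. The periodic Gaussian is an example. We call $g$ *of Sobolev type* if also $g_\omega\ge c|\omega|^{-s}$ for some $c,s>0$. The discriminator is trained in the Hilbert space with squared norm $\sum|A_{\omega\xi}|^2/K_{\omega\xi}$, where $A_{\omega\xi}=0$ whenever $K_{\omega\xi}=0$. We consider two classes.

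- **Full:** $K_{\omega\xi}=g_\omega g_\xi$.
- **Shift-invariant:** $K_{\omega\xi}=g_\omega^2\,\mathbf 1[\omega=\xi]$. Here $A$ is a function of $z-z'$, as in the toy models of Tong et al.

**Training dynamics.** The game is $\min_{\rho,w}\max_A\mathcal E$, where $\mathcal E=F+\frac12L$. Each feature follows gradient descent with Brownian noise. With $f_i=Ae_i$ and learning rates $\eta,\beta>0$, simultaneous training reads
$$
\begin{aligned}
\partial_t\rho_k&=\nabla\cdot\big(\rho_k\nabla(\ell_k+f_{i(k)})\big)+\tau\Delta\rho_k,\\
\dot w&=-\eta\,\nabla_wF(\rho,w),\\
\dot A_{\omega\xi}&=\beta K_{\omega\xi}S_{\omega\xi}.
\end{aligned}\tag{3}
$$
A factor $\frac12$ has been absorbed into $\beta$. For the full class, the last line is $\dot A=\beta\sum_i(g*e_i)\otimes(g*e_i)$, the kernel form of the PairGAN-Z update.

We measure the discriminator and the misalignment by
$$\|A\|^2=\sum_{\omega,\xi}\frac{|\omega|^2|A_{\omega\xi}|^2}{K_{\omega\xi}},\qquad M^2=\sum_\omega g_\omega^{3/2}S_\omega. \tag{4}$$
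Thus $NM^2$ is the sum over pairs of domains of a squared maximum mean discrepancy. It vanishes exactly at alignment.

An *initialization* consists of any smooth positive densities, any $w_0$, and any $A_0$ in the chosen class with $\|A_0\|<\infty$. In particular, $A_0$ may be indefinite. Our assumption on $g$ gives $\|A\|_{C^4}\le C\|A\|$ and $\|\dot A\|\le C$. The usual fixed-point argument for Lipschitz McKean–Vlasov equations (Sznitman, 1991) therefore gives a unique global solution, whose densities are positive and solve (3) classically. Constants $c,C>0$ may change between lines and never depend on time.

## 4. Which discriminators reach the alignment?

**Unary discriminators can cycle forever.** For two domains, a unary discriminator $D:\mathbb T\to\mathbb R$ replaces $\frac12L$ by $\sum_i\langle\psi_i(D),p_i\rangle$. In (3) we then have $f_i=\psi_i(D)$, and the last line becomes
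$$\dot D=\beta\,g*\big(\psi_1'(D)p_1+\psi_2'(D)p_2\big).$$
The linear critic has $\psi_{1,2}(D)=\pm D/2$. The logistic discriminator of Ganin et al. (2016) has $\psi_{1,2}(D)=\log\sigma(\pm D)$, where $\sigma$ is the sigmoid.

**Proposition 4.1.** *Let $d=1$ and $\mathcal W=\mathbb T$, with two domains of one group each. For either unary game, every $g$, every $\tau\ge0$ and all $\beta,\eta>0$, there are smooth losses for which training has a solution $p_i(t,z)=P_i(z-\nu t)$ with $\nu>0$ and $P_1\ne P_2$.*

**Pairwise discriminators enforce alignment.** Define
$$H=\sum_k\pi_k\int\rho_k\log\rho_k\ge0,\qquad Q=\sum_i\langle-\Delta f_i,e_i\rangle .$$
Since $\sum_if_i=0$, the discriminator contributes exactly $-Q$ to $\dot H$. Its own squared norm changes at rate $2\beta Q$. These terms cancel:
$$\frac d{dt}\Big(H+\frac{\|A\|^2}{2\beta}\Big)=\sum_k\pi_k\int\big(\Delta\ell_k-\tau|\nabla\log\rho_k|^2\big)\rho_k. \tag{5}$$
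Hence $A$ grows at most like $\sqrt t$. A persistent misalignment would make it grow linearly.

**Proposition 4.2.** *Let $\tau\ge0$ and $\Lambda=\max_{k,z,w}\Delta_z\ell_k$. For either class and every initialization,*
$$\frac1T\int_0^TM^2dt\le\frac{2(\sum_\omega g_\omega)^{1/2}}{\beta T}\Big(\|A_0\|^2+2\beta H(0)+2\beta N\Lambda T\Big)^{1/2}.$$
*If all $\ell_k$ vanish, then $M(t)\to0$.*

The left side averages the error of the current distributions, so no cancellation over time is involved.

## 5. Global convergence

An aligned representation may still be useless for the task. This section shows that training selects the best one. Throughout, $\tau>0$.

### 5.1 The optimal aligned representation

Let $F^*(w)=\inf\{F(\rho,w):\rho\text{ aligned}\}$, and write $\mathrm{KL}(\rho\|\rho')=\sum_k\pi_k\int\rho_k\log(\rho_k/\rho_k')$. The following is a standard duality statement, in the form we need.

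**Proposition 5.1.** *The infimum is attained at a unique $\rho^*(w)$. It has the form $\rho_k^*\propto\exp(-(\ell_k+\phi_{i(k)})/\tau)$, with $\phi_i\in C^\infty(\mathbb T\times\mathcal W)$ and $\sum_i\phi_i=0$. For every $\rho$,*
$$F(\rho,w)=F^*(w)+\tau\,\mathrm{KL}(\rho\|\rho^*(w))-\sum_i\langle\phi_i,e_i\rangle. \tag{6}$$
*The function $F^*$ is smooth, and $\nabla F^*(w)=(\nabla_wF)(\rho^*(w),w)$.*

From now on, $\mathrm{KL}$ alone means $\mathrm{KL}(\rho\|\rho^*(w))$. We call alignment *binding* at $w$ if the unconstrained minimizer of $F(\cdot,w)$ is not aligned. In that case some $\phi_i(\cdot,w)$ is nonconstant.

### 5.2 An inequality that holds for every discriminator

Define
$$\mathcal G=\sum_k\pi_k\int\big|\nabla(\tau\log\rho_k+\ell_k+f_{i(k)})\big|^2\rho_k,\qquad P=\sum_i\int|\nabla(f_i-\phi_i)|^2p_i .$$
The quantity $\mathcal G$ is the squared norm of the gradient that drives the features.

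**Theorem 5.2.** *There are $c,C>0$, depending only on $\tau$, $g$, the weights and the losses, with the following property. For every $w$, all positive $C^1$ densities $\rho_k$, and all $C^2$ functions $f_i$ with $\sum_if_i=0$,*
$$c\,(\mathrm{KL}+P)+Q\ \le\ C\,(\mathcal G+M^2)+\sum_i\langle-\Delta\phi_i,e_i\rangle. \tag{7}$$

No bound on the $f_i$ and no lower bound on the densities is assumed. For a single distribution, a high potential barrier can stop mass from reaching the right place. Here the potentials sum to zero, so a barrier for one domain is a well for another. The proof shows that this rules out trapping when the domains are nearly aligned.

### 5.3 Convergence of the three-player game

**Theorem 5.3.** *Let $\tau,\beta,\eta>0$, and run (3) from any initialization.*

*(a) For the shift-invariant class, as $t\to\infty$,*
$$\mathrm{KL}(\rho_t\|\rho^*(w_t))\to0,\qquad\nabla F^*(w_t)\to0 .$$
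*In particular, $\|p_i-p_j\|_{L^1}\to0$ for all $i,j$. The objective $F(\rho_t,w_t)$ converges to a critical value of $F^*$.*

*(b) For either class,*
$$\frac1T\int_0^T\Big(M+\mathrm{KL}(\rho_t\|\rho^*(w_t))+|\nabla F^*(w_t)|^2\Big)dt\to0 .$$
*If $g$ is of Sobolev type, this average is $O(T^{-1/3})$. If in addition alignment is binding at every limit point of $w_t$, then*
$$\frac1T\int_0^TM\,dt=\Theta(T^{-1/3}),\qquad\|A_T\|=\Theta(T^{1/3}).$$

*(c) For either class, suppose that the classifier is fixed, $g$ is of Sobolev type, and $A_0$ is positive semidefinite. Then*
$$|F(\rho_T)-F^*|+\sum_k\|\rho_{k,T}-\rho_k^*\|_{L^1}^2=O(T^{-1/3}).$$

Tong et al. observed that a pairwise discriminator need not reach any particular position for training to succeed. Part (b) shows that under a binding task it diverges while the representation becomes optimal.

The exponent is the cost of preserving alignment. The potential $Ae_i$ must balance the task, so $e_i$ has size $1/\|A\|$. The update is quadratic in $e_i$, so $\|A\|$ grows at rate $\|A\|^{-2}$.

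## 6. Sharing parameters across samples

In (3) each sample moves freely. We now show that the alignment guarantee survives with finitely many samples, shared weights and no training noise.

Each domain has $n$ samples, and $p_i$ is the empirical distribution of their features. Sample $a$ has a unit vector $x_a$, such as the normalized output of a frozen network, and the loss $\ell_a$ of its group. Its feature is $z_a=z_a^0+Wx_a$ modulo $2\pi$. Gradient descent on $W$ with learning rate $n$, and on $w$, gives
$$\dot z_a=-\sum_b\Gamma_{ab}\nabla(\ell_b+f_{i(b)})(z_b),\qquad\dot w=-\frac\eta n\sum_a\nabla_w\ell_a(z_a,w), \tag{8}$$
where $\Gamma_{ab}=x_a\cdot x_b$. The discriminator belongs to either class, uses only frequencies in a finite symmetric set $\Omega$, and evolves as in (3).

**Theorem 6.1.** *Suppose that the initial state $(z,w,A)$ is random, with a density of finite entropy and $\mathbb E\|A_0\|^2<\infty$. Then for $T\ge1$,*
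$$\frac1T\int_0^T\mathbb EM^2dt\le\frac{C_0}T+\frac C{\sqrt T}+C\,\frac{\|\Gamma\|_{\rm op}}n+N\sum_{\omega\notin\Omega}g_\omega^{3/2}.$$
*The constant $C$ depends only on $N,\beta,\eta,g$ and the losses. The constant $C_0$ also depends on $n$, $\Omega$ and the initial law.*

The effective rank of $\Gamma$ is $Nn/\|\Gamma\|_{\rm op}$, so the third term measures the capacity of the feature extractor. It is $O(1/n)$ for orthogonal $x_a$, and $O(1/m)$ for whitened $x_a\in\mathbb R^m$.

## 7. Conclusion and future work

In the mean-field model, replacing a unary discriminator by a pairwise one turns a game with periodic orbits into a globally convergent method. This requires neither separated timescales nor a penalty on the discriminator.

The results have limits. They concern continuous time, features on a torus, and discriminators that are linear in their parameters. All domains must move, so a GAN with a frozen target is not covered. The classifier is shown to become stationary, not globally optimal. The constants in Section 5 come from compactness and are not explicit. Open questions include last-iterate convergence for the full class with a trained classifier, minibatch updates, and the stability of the orbits in Proposition 4.1.

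## A. Proof of Proposition 4.1

We choose the rotating profiles first and then construct the losses. Set $\kappa=0$ for the linear game and $\kappa=1$ for the logistic game. For $a>0$ define
$$D=a\sin z,\qquad b=\frac{1-\kappa\tanh(a/2)}2,\qquad q=\kappa\tanh(D/2)-b\cos z,\qquad\nu=\frac{\beta g_1b}a .$$
Since $\int q=0$ and $|q|<1$, the functions $P_{1,2}=1\pm q$ are positive densities. They differ because $q(0)=-b$.

**Discriminator.** In both games,
$$\psi_1'(D)P_1+\psi_2'(D)P_2=q-\kappa\tanh(D/2)=-b\cos z .$$
By the choice of $\nu$, the function $D(z-\nu t)$ solves the discriminator equation. Multiplying the display by $D'$ and integrating gives $\sum_i\int f_i'P_i=-ab/2$, where $f_i=\psi_i(D)$.

**Features.** Let $\theta_i=(\int P_i^{-1})^{-1}\in(0,1]$, and define $\lambda_i$ by
$$\lambda_i'=-f_i'-\tau P_i'/P_i-\nu+\nu\theta_i/P_i .$$
The right side has mean zero, so $\lambda_i$ is smooth and periodic. Take $\ell_i(z,w)=\lambda_i(z-w)$. We have
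$$\tau P_i'+P_i(\lambda_i'+f_i')=-\nu P_i+\nu\theta_i .$$
Differentiating shows that $P_i(z-\nu t)$ solves the feature equation when $w_t=\nu t$.

**Classifier.** Along this trajectory,
$$-\eta\,\partial_wF=\eta\sum_i\int\lambda_i'P_i=\eta\big(ab/2-\nu(2-\theta_1-\theta_2)\big).$$
This equals $\nu$ exactly when
$$\frac{a^2}{2\beta g_1}=\frac1\eta+2-\theta_1-\theta_2 .$$
The right side is continuous in $a$ and lies in $[1/\eta,1/\eta+2]$. The intermediate value theorem gives a solution $a>0$. ∎

## B. Proof of Proposition 4.2

Integration by parts in (3) gives
$$\dot H=\sum_k\pi_k\int\big(\Delta\ell_k-\tau|\nabla\log\rho_k|^2\big)\rho_k+\sum_i\langle\Delta f_i,p_i\rangle .$$
Since $\sum_if_i=0$, we may replace $p_i$ by $e_i$, so the last sum is $-Q$. In Fourier coordinates $Q=\sum|\omega|^2A_{\omega\xi}\overline{S_{\omega\xi}}$. Therefore
$$\frac d{dt}\|A\|^2=2\beta Q. \tag{9}$$
This proves (5). As $H\ge0$ and $\sum_k\pi_k=N$,
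$$\|A_T\|^2\le\|A_0\|^2+2\beta H(0)+2\beta N\Lambda T .$$

Let $B_t=A_t-A_0$. In both classes, the diagonal entries of $B_T$ are $\beta g_\omega^2\int_0^TS_\omega\,dt$. By Cauchy–Schwarz and $|\omega|\ge1$,
$$\beta\int_0^TM^2dt=\sum_\omega g_\omega^{1/2}\,\frac{(B_T)_{\omega\omega}}{g_\omega}\le\Big(\sum_\omega g_\omega\Big)^{1/2}\|B_T\|. \tag{10}$$
The stated bound follows from $\|B_T\|\le\|A_T\|+\|A_0\|$ and $\Lambda\ge0$.

If the losses vanish, then $A$ is bounded and $M^2$ is integrable. Also $|\partial_t\hat\rho_k(\omega)|\le C|\omega|^2$, so $M^2$ is Lipschitz in time. Hence $M\to0$. ∎

## C. Proof of Proposition 5.1

For a vector $\alpha=(\alpha_k)$ put
$$Z_i=\sum_{k\in i}\pi_k\mathrm e^{\alpha_k-\ell_k/\tau},\qquad\Psi(\alpha,w)=N\log\int\prod_iZ_i^{1/N}-\sum_k\pi_k\alpha_k .$$
Let $p^*$ be the density proportional to $\prod_iZ_i^{1/N}$.

The function $\Psi$ is unchanged when a constant is added to all $\alpha_k$ of one domain. Restrict it to the subspace where $\sum_{k\in i}\pi_k\alpha_k=0$ for each $i$. There it is coercive, because $\Psi\ge\sum_i\max_{k\in i}\alpha_k-C$.

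Its second derivative in a direction $v$ is at least $\sum_i\int\mathrm{Var}_{i,z}(v)\,p^*(z)\,dz$. Here the variance of $(v_k)_{k\in i}$ is taken with the positive weights $\pi_k\mathrm e^{\alpha_k-\ell_k/\tau}/Z_i$. The Hessian is thus positive definite on the subspace. So there is a unique minimizer $\alpha(w)$, which is smooth by the implicit function theorem.

By the invariance of $\Psi$, all partial derivatives $\partial_{\alpha_k}\Psi$ vanish at $\alpha(w)$. This says that
$$\rho_k^*=\mathrm e^{\alpha_k-\ell_k/\tau}\,p^*/Z_{i(k)}$$
has integral one. By construction, $\sum_{k\in i}\pi_k\rho_k^*=p^*$ for each $i$. The required form holds with $\phi_i=\tau(\log Z_i-\frac1N\sum_j\log Z_j)$.

For some constants $c_k$ we have $\ell_k+\tau\log\rho_k=\tau\log(\rho_k/\rho_k^*)-\phi_{i(k)}+c_k$. Integrating and using $\sum_i\phi_i=0$ gives (6) with $\sum_k\pi_kc_k$ in place of $F^*$. Restricting to aligned $\rho$ identifies this constant as $F^*$ and proves uniqueness.

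Finally, $F^*(w)=F(\rho^*(w),w)$ is smooth. The function $w'\mapsto F(\rho^*(w),w')-F^*(w')$ is nonnegative and vanishes at $w$, which gives the gradient formula. ∎

## D. Proof of Theorem 5.2

We use the log-Sobolev inequality of the torus, combined with the perturbation lemma of Holley & Stroock (1987). For positive $C^1$ densities $\mu,\gamma$ it states that
$$\int\mu\log\frac\mu\gamma\le C\,\frac{\max\gamma}{\min\gamma}\int\Big|\nabla\log\frac\mu\gamma\Big|^2\mu. \tag{11}$$

By compactness of $\mathcal W$, the functions $\rho_k^*$, $1/\rho_k^*$ and $|\nabla\rho_k^*|$ are bounded uniformly in $w$. Write
$$u_k=\rho_k/\rho_k^*,\qquad s_k=\sqrt{u_k},\qquad h_i=f_i-\phi_i,$$
$$I=4\sum_k\pi_k\int|\nabla s_k|^2\rho_k^*,\qquad\delta^2=\sum_k\int(s_k-1)^2 .$$
Then $\delta\le C$, and (11) gives $\mathrm{KL}\le CI$. The form of $\rho^*$ gives
$$\mathcal G=\sum_k\pi_k\int\big|2\tau\nabla s_k+s_k\nabla h_{i(k)}\big|^2\rho_k^*. \tag{12}$$

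**Step 1: the inequality up to a lower-order term.** Expand (12), using $\rho_k^*\nabla u_k=\nabla\rho_k-u_k\nabla\rho_k^*$ and $\sum_ih_i=0$. This yields
$$\mathcal G=\tau^2I+P+2\tau\sum_i\langle-\Delta h_i,e_i\rangle-2\tau X,\qquad X=\sum_k\pi_k\int u_k\,\nabla h_{i(k)}\cdot\nabla\rho_k^* .$$
Since $\rho^*$ is aligned, at every point
$$\sum_k\pi_k\nabla h_{i(k)}\cdot\nabla\rho_k^*=\sum_i\nabla h_i\cdot\nabla p^*=0 .$$
We may therefore replace $u_k$ by $u_k-\min_lu_l$ in $X$. Moreover,
$$0\le u_k-\min_lu_l\le2s_k\big(s_k-\min_ls_l\big)\le4s_k\max_l|s_l-1| .$$
Cauchy–Schwarz gives $|X|\le C\delta\sqrt P$. Hence
$$\tau^2I+\tfrac12P+2\tau\sum_i\langle-\Delta h_i,e_i\rangle\le\mathcal G+C_1\delta^2. \tag{13}$$

**Step 2: bounding the lower-order term.** We claim that for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all admissible $(w,\rho,f)$,
$$\delta^2\le\varepsilon I+C_\varepsilon(\mathcal G+M^2). \tag{14}$$

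Suppose not. Then there are $(w_n,\rho^n,f^n)$ with $\delta_n^2>\varepsilon I_n+n(\mathcal G_n+M_n^2)$. The functions $v_k^n=(s_k^n-1)/\delta_n$ are bounded in $H^1$ and satisfy $\sum_k\|v_k^n\|_2^2=1$.

Pass to a subsequence along which $w_n\to w$, $\delta_n\to\delta_\infty\ge0$, and $v^n\to v$ weakly in $H^1$, strongly in $L^2$ and almost everywhere. Then $v\ne0$. For the rest of this step, let $s_k=1+\delta_\infty v_k\ge0$ and $\rho^*=\rho^*(w)$.

By (12),
$$r_k^n:=2\tau\nabla v_k^n+s_k^n\nabla h_{i(k)}^n/\delta_n\to0\quad\text{in }L^2 .$$
Call $(k_1,\dots,k_N)$ a *selection* if $k_i\in i$ for each $i$. For every selection, the relation $\sum_ih_i^n=0$ eliminates the potentials:
$$\sum_i\Big(\prod_{j\ne i}s_{k_j}^n\Big)\big(2\tau\nabla v_{k_i}^n-r_{k_i}^n\big)=0 .$$
By Egorov's theorem, there are sets of measure arbitrarily close to one on which $s$ is bounded and $s^n\to s$ uniformly. Taking weak $L^2$ limits on these sets gives
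$$\sum_i\Big(\prod_{j\ne i}s_{k_j}\Big)\nabla v_{k_i}=0\quad\text{almost everywhere}. \tag{15}$$

*Case $\delta_\infty>0$.* An $H^1$ function has a representative that is absolutely continuous on almost every circle parallel to a coordinate axis. The same then holds for $\prod_is_{k_i}$, and by (15) its derivative along almost every such circle vanishes. So this product is constant almost everywhere, for every selection.

The densities $\rho_k^n$ converge in $L^1$ to $\rho_k=u_k\rho_k^*$, where $u_k=s_k^2$. Since $M_n\to0$, the limit is aligned, with a common domain density $p$. At almost every point of $\{p>0\}$, each domain has a group with $s_k>0$. Some selection therefore has a product that is positive on a set of positive measure, and hence is a positive constant.

Fix this selection and put $U_i=u_{k_i}$, which is positive almost everywhere. Replacing $k_i$ by another $k\in i$ shows that $u_k=c_kU_i$ for a constant $c_k$. We have $c_k>0$ because $\rho_k$ has mass one.

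The equations $p=U_i\sum_{k\in i}\pi_kc_k\rho_k^*$ show that all ratios $U_i/U_j$ are bounded. As $\prod_iU_i$ is a positive constant, each $\log U_i$ is bounded. We can therefore compute
$$\sum_k\pi_k\int(u_k-1)(\log u_k)\,\rho_k^*=\int(p-p^*)\sum_i\log U_i=0 .$$
This forces $u_k=1$ for all $k$, so $v=0$, a contradiction.

*Case $\delta_\infty=0$.* Now (15) says that $\sum_iv_{k_i}$ is constant for every selection. Fix one selection. Then $v_k-v_{k_i}$ is constant for each $k\in i$. Also
$$\frac{\rho_k^n-\rho_k^*(w_n)}{\delta_n}=\big(2v_k^n+\delta_n(v_k^n)^2\big)\rho_k^*(w_n)\to2v_k\rho_k^*\quad\text{in }L^1 .$$
Thus $\int v_k\rho_k^*=0$. Since $M_n/\delta_n\to0$, comparing Fourier coefficients shows that $\chi=\sum_{k\in i}\pi_kv_k\rho_k^*$ does not depend on $i$. It has integral zero. Therefore
$$\sum_k\pi_k\int v_k^2\rho_k^*=\int\chi\sum_iv_{k_i}=0,$$
and again $v=0$. This proves (14).

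**Step 3: conclusion.** Insert (14) into (13) with $\varepsilon=\tau^2/(2C_1)$. Use $\mathrm{KL}\le CI$ and $h_i=f_i-\phi_i$, and divide by $2\tau$. This gives (7). ∎

## E. Proof of Theorem 5.3

**Preliminary estimates.** Put $R=\mathcal G+\eta|\nabla_wF|^2$. Differentiating along (3) gives
$$\dot{\mathcal E}=-R+J,\qquad J=\frac\beta2\sum_{\omega,\xi}K_{\omega\xi}|S_{\omega\xi}|^2\le\frac\beta2\Big(\sum_\omega g_\omega S_\omega\Big)^2\le CM^2. \tag{16}$$
The first inequality uses $|S_{\omega\xi}|^2\le S_\omega S_\xi$. The second uses Cauchy–Schwarz and $\sum\sqrt{g_\omega}\,S_\omega\le C$.

The operator $B=A-A_0$ is positive semidefinite and nondecreasing in time. Split $L=L_0+L_B$ and $Q=Q_0+Q_B$ according to $A=A_0+B$.

Write $o_M(1)$ for a quantity whose absolute value is at most $\varepsilon+C_\varepsilon M$ for every $\varepsilon>0$. Such quantities are bounded, since $M$ is. If $\sum|c_\omega|<\infty$, splitting off a tail shows that $\sum|c_\omega|\sqrt{S_\omega}=o_M(1)$. Hence each of
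$$L_0,\qquad Q_0,\qquad\|\nabla A_0e_i\|_\infty,\qquad\sum_i\langle\phi_i,e_i\rangle,\qquad\sum_i\langle\Delta\phi_i,e_i\rangle$$
is $o_M(1)$. If $g$ is of Sobolev type, the last two are $O(M)$, because $\hat\phi_i$ decays faster than any power, uniformly in $w$.

Since $L_B\ge0$, the energy $\mathcal E$ is bounded below. Proposition 5.1 and Pinsker's inequality give
$$|\nabla F^*(w)|^2\le2|\nabla_wF(\rho,w)|^2+C\,\mathrm{KL}. \tag{17}$$
Finally, if $A'$ is positive semidefinite, Cauchy–Schwarz for its quadratic form gives $|A'e_i(z)|^2\le A'(z,z)\langle e_i,A'e_i\rangle$. The same holds for first derivatives, with a mixed second derivative of $A'$ on the right. Thus
$$\sum_i\|A'e_i\|_{C^1}^2\le C\|A'\|\sum_i\langle e_i,A'e_i\rangle. \tag{18}$$

### E.1 Last-iterate convergence: part (a)

Here $B$ is diagonal, with entries $b_\omega(t)=\beta g_\omega^2\int_0^tS_\omega$. Hence $Q_B=\sum|\omega|^2b_\omega S_\omega\ge L_B$. Let $Y=\tau\,\mathrm{KL}+\frac12L_B\ge0$. Equations (6) and (7) give
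$$\mathcal E-F^*(w)=Y+o_M(1),\qquad Y\le C\mathcal G+o_M(1). \tag{19}$$
With (16), this implies $\dot{\mathcal E}\le-c\,\mathcal E+C$. So $\mathcal E$, $L_B$ and $\int_t^{t+1}R$ are bounded uniformly in $t$.

**Alignment.** Fix $\omega$. If $b_\omega\to\infty$, then $S_\omega\le L_B/b_\omega\to0$. Otherwise $S_\omega$ is integrable in time. It is also uniformly continuous, because $|\partial_t\hat\rho_k(\omega)|\le|\omega|\sqrt{\mathcal G/\pi_k}$ and $\int_t^{t+1}\mathcal G\le C$. So $S_\omega\to0$ in this case too. By dominated convergence, $M\to0$.

Consequently $J\to0$. By (17) and (19), as $t\to\infty$,
$$|\mathcal E-F^*(w)|+|\nabla F^*(w)|^2\le CR+o(1). \tag{20}$$

**Convergence of the energy.** Let $v\in\mathbb R$ lie outside the set $\{F^*(w):\nabla F^*(w)=0\}$ of critical values. By compactness, $|v-F^*|+|\nabla F^*|^2$ has a positive minimum on $\mathcal W$. By (20) and (16), at every sufficiently late time with $\mathcal E=v$ we have $\dot{\mathcal E}<0$.

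Thus $v$ cannot lie strictly between $\liminf\mathcal E$ and $\limsup\mathcal E$. By Sard's theorem, the critical values of the smooth function $F^*$ have measure zero. Therefore $\mathcal E$ converges.

**Optimality.** Now (16) gives $\int_{t-1}^tR\to0$. Choose $t'\in[t-1,t]$ with $R(t')\to0$. By (20), both $\mathcal E(t')-F^*(w_{t'})$ and $\nabla F^*(w_{t'})$ tend to zero.

We also have $\mathcal E(t)-\mathcal E(t')\to0$ and $\mathrm{dist}(w_t,w_{t'})^2\le\eta\int_{t-1}^tR\to0$. So both $\mathcal E(t)-F^*(w_t)$ and $\nabla F^*(w_t)$ tend to zero. By (19), $Y\to0$, so $\mathrm{KL}\to0$ and $L\to0$. Finally, $F=\mathcal E-L/2$ converges to $\lim F^*(w_t)$, which is a critical value by compactness.

### E.2 The sharp rate: part (b)

**Upper bound.** Since $\mathcal E$ is bounded below, (16) gives
$$\int_0^TR\le C+C\int_0^TM^2. \tag{21}$$
Integrate (7), using (9) for the term $Q$:
$$c\int_0^T(\mathrm{KL}+P)+\frac{\|A_T\|^2}{2\beta}\le C+C\int_0^TM^2+\int_0^T\sum_i\langle-\Delta\phi_i,e_i\rangle .$$
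By Proposition 4.2 the right side is $o(T)$. Together with (17) and (21), this proves the first claim.

If $g$ is of Sobolev type, the same inequality and (10) give
$$\int_0^T(\mathrm{KL}+P)+\|A_T\|^2\le C+C\int_0^TM\le C+C\sqrt{T(1+\|A_T\|)}. \tag{22}$$
For $T\ge1$ this forces $\|A_T\|\le CT^{1/3}$. Substituting back, and using (17) and (21), we obtain
$$\int_0^T\big(M+\mathrm{KL}+P+R+|\nabla F^*|^2\big)\le CT^{2/3}. \tag{23}$$

**Lower bound.** If alignment is binding at every limit point of $w_t$, compactness gives $\sum_i\int|\nabla\phi_i|^2p^*\ge c_0>0$ for all large $t$. By Pinsker's inequality and the definition of $P$,
$$c_0-C\sqrt{\mathrm{KL}}\le\sum_i\int|\nabla\phi_i|^2p_i\le2P+4\sum_i\|\nabla Be_i\|_\infty^2+o_M(1).$$
Integrate, and apply (23) and (18). For large $T$ this yields
$$cT\le\int_0^T\|B_t\|\,L_B\,dt\le CT^{1/3}\int_0^TL_B\,dt .$$
The discriminator equation gives
$$2\beta\int_0^TL_B\,dt=\sum_{\omega,\xi}\frac{|(B_T)_{\omega\xi}|^2}{K_{\omega\xi}}\le\|B_T\|^2. \tag{24}$$
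Hence $\|A_T\|\ge cT^{1/3}$ for large $T$. The first inequality in (22) then gives $\int_0^TM\ge cT^{2/3}$.

### E.3 The last-iterate rate: part (c)

Now $A_t$ is positive semidefinite. Put
$$V(t)=\inf_{\rho'}\mathcal E(\rho',A_t),\qquad U=F^*-V,\qquad y=\mathcal E-F^*,\qquad r^2=\sum_k\|\rho_k-\rho_k^*\|_1^2 .$$
Testing with $\rho^*$ shows that $U\ge0$. Since $A_t$ is nondecreasing, $U$ is nonincreasing.

We need two inequalities. The first is the usual one for mean-field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022). By convexity, $\frac12L(\rho')\ge\frac12L(\rho)+\sum_i\langle f_i,p_i'-p_i\rangle$. Adding $F(\rho')$ and minimizing over $\rho'$ gives $\mathcal E-V\le\tau\,\mathrm{KL}(\rho\|\gamma)$, where $\gamma_k\propto\exp(-(\ell_k+f_{i(k)})/\tau)$. By (11) and (18),
$$0\le y+U\le C\exp\big(C\sqrt{\|A\|L}\big)\,\mathcal G. \tag{25}$$

For the second, evaluate $\mathcal E$ at $(\rho+\rho^*)/2$. The term $\frac12L$ becomes $\frac18L$. By Pinsker's inequality, the entropy term is smaller than the average of its endpoint values by at least $cr^2$. Hence $V\le\frac12(\mathcal E+F^*)-\frac18L-cr^2$, that is,
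$$\tfrac18L+cr^2\le\tfrac12y+U. \tag{26}$$

Fix a large $T$ and let $\varepsilon=T^{-1/3}$. On $[0,T]$ we have $\|A_t\|\le C/\varepsilon$. The calculation in (24), applied to $A$, gives $2\beta\int_0^TL\le\|A_T\|^2$. With (23), this provides a time $t_0\in[T/2,T]$ at which $L+\mathcal G+M\le C\varepsilon$.

At $t_0$, (25) gives $y+U\le C\varepsilon$, and (6) gives $y\ge-CM\ge-C\varepsilon$. So $y(t_0)$ and $U(t_0)$ are both less than $C_2\varepsilon$, with $C_2$ independent of $T$.

Consider any $t\in[t_0,T]$ with $y(t)\le C_2\varepsilon$. Since $U(t)\le C_2\varepsilon$, (26) gives $L+r^2\le C\varepsilon$. The exponential in (25) is then bounded, so $\mathcal G\ge cy$. Also $S_\omega\le Cr^2$, so (16) gives $J\le Cr^4\le C\varepsilon^2$. Therefore
$$\dot y\le-cy+C\varepsilon^2 .$$
For large $T$ the right side is negative at $y=C_2\varepsilon$, so $y$ stays below this level on $[t_0,T]$.

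At time $T$ we thus have $-U\le y\le C_2\varepsilon$ and $L+r^2\le C\varepsilon$. Since $F-F^*=y-L/2$, the claim follows. ∎

## F. Proof of Theorem 6.1

The state $(z,w,A)$ follows a smooth finite-dimensional vector field $\mathbf v$. Its flow is global, and $\|A_t\|\le\|A_0\|+Ct$. Let $\Pi_{ab}=\mathbf 1[i(a)=i(b)]-1/N$. This matrix is positive semidefinite, and $f_{i(b)}=\frac1n\sum_a\Pi_{ba}A(\cdot,z_a)$.

We compute the divergence of $\mathbf v$ from (8). Since $\Gamma_{aa}=1$ and $\dot A$ does not depend on $A$,
$$-\operatorname{div}\mathbf v=-nQ+\sum_a\Big(\Delta_z\ell_a+\frac\eta n\Delta_w\ell_a\Big)+\frac1n\sum_{a,b}\Gamma_{ab}\Pi_{ab}\,(\nabla_z\!\cdot\!\nabla_{z'}A)(z_b,z_a).$$

By the Schur product theorem, the entrywise products $\Gamma\circ\Pi$ and $(\|\Gamma\|_{\rm op}\mathrm{Id}-\Gamma)\circ\Pi$ are positive semidefinite. As $\Pi_{aa}\le1$, it follows that $\|\Gamma\circ\Pi\|_{\rm op}\le\|\Gamma\|_{\rm op}$. Each vector $(\mathrm e^{\mathrm i\omega\cdot z_a})_a$ has squared norm $Nn$. Expanding $A$ in Fourier modes therefore bounds the last term by
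$$N\|\Gamma\|_{\rm op}\sum_{\omega,\xi}|\omega||\xi||A_{\omega\xi}|\le C\|\Gamma\|_{\rm op}\|A\| .$$

Let $\mu_t$ be the density of the state and $\mathcal H(t)=\int\mu_t\log\mu_t$. The change-of-variables formula gives $\mathcal H(t)=\mathcal H(0)-\mathbb E\int_0^t\operatorname{div}\mathbf v$. Identity (9) still holds, so
$$\mathcal H(t)+\frac n{2\beta}\mathbb E\|A_t\|^2\le\mathcal H(0)+\frac n{2\beta}\mathbb E\|A_0\|^2+Cnt+C\|\Gamma\|_{\rm op}\int_0^t\mathbb E\|A_s\|\,ds .$$

The function $\exp(-n\|A\|^2/(4\beta))$ has a finite integral $Z$ over the state space. Nonnegativity of relative entropy gives
$$\mathcal H(t)\ge-\frac n{4\beta}\mathbb E\|A_t\|^2-\log Z .$$
Hence $X=\sup_{t\le T}(\mathbb E\|A_t\|^2)^{1/2}$ satisfies $X^2\le C_0+CT+CTX\|\Gamma\|_{\rm op}/n$. After changing the constants,
$$X\le C_0+C\sqrt T+CT\,\|\Gamma\|_{\rm op}/n .$$
Apply (10) to the frequencies in $\Omega$, and use $S_\omega\le N$ for the others. Taking expectations and dividing by $T$ completes the proof. ∎
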